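# On the Algebraic Degree and Galois Group of Optimal Grasping Forces for Point Contacts With Friction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The max-det formulation of grasping force optimization is normally solved by iteration. We ask whether its solution could instead be written as a formula in the load. We consider force-closure grasps with $k\ge3$ frictional point contacts, no three of them collinear. For almost all contact normals, friction coefficients, and weighting matrices, the optimal force is shown to be an algebraic function of the load of degree $4k^2(k^2-1)(k^2-4)/45$. For every grasp in this class and almost every weighting matrix, its Galois group is a full symmetric group on at least five letters, so no formula in radicals exists. For three fingers satisfying an explicit general position condition, radicals are excluded for every positive definite weighting matrix. This covers the standard simulation grasp of the HKUST hand, whose degree is 32.**

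***Index Terms*—Affine-scaling vector fields, algebraic degree, closed-form solution, Galois group, grasping force optimization, max-det problem.**

## I. Introduction

A MULTIFINGERED hand must recompute its contact forces whenever the load changes. Buss *et al.* [1] expressed the friction constraints as positive definiteness of a matrix, Han *et al.* [2] posed the task as a max-det problem, and Helmke *et al.* [3] reduced the matrix to $2\times2$ blocks. Liu, Xu, and Li [4] analyzed and compared five iterative algorithms for the resulting problem. Boyd and Wegbreit [5] later obtained a fast method and a compact dual for a related formulation.

The convergence analysis in [4] uses a diffeomorphism $h$ due to Faybusovich [6] and arrives at the expression $P^*=h^{-1}(\pi(C))$ for the optimum. The map $h$ is rational, the blocks are small, and for three fingers there are only three internal forces. It is natural to ask whether this inverse can be written down. If so, offline computation could replace the online iteration by a formula.

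Questions of this kind have been studied for other optimization problems. Bajaj [7] excluded radicals for several geometric problems. Algebraic degrees are known for generic semidefinite and second-order cone programs [8], [9], and for log-determinant problems on generic linear spaces of matrices [10]–[12]. Grasping data are far from generic in that sense. The matrices are block diagonal, the cones are circular, and two fingers generate only five independent wrenches. To our knowledge, neither the degree nor the Galois group has been determined for grasps.

We study force-closure grasps with $k\ge3$ frictional point contacts, no three collinear. First, we exclude radicals for three fingers in general position, whatever the positive definite weights. Second, we compute the degree for every $k$ and almost all normals, friction coefficients, and weights. Third, we prove that the Galois group is fully symmetric for almost all weights. This last result needs no further condition on the geometry, so it includes spheres, boxes, and feet on level ground.

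The paper is organized as follows. Section II formulates the problem, and Section III gives a counting lemma. Sections IV, V, and VI establish the three results in turn. Section VII concludes. Two technical lemmas are proved in the Appendixes.

## II. The Max-Det Problem and Its Complex Solutions

Finger $i$ touches the object at $p_i$, with unit normal $n_i$ and friction coefficient $\mu_i>0$. Its force $x_i$, with normal component $x_{i,3}$, is represented as in [3] by

$$P_i=\begin{bmatrix}\mu_ix_{i,3}+x_{i,1}&x_{i,2}\\x_{i,2}&\mu_ix_{i,3}-x_{i,1}\end{bmatrix}.$$

Let $V$ be the $3k$-dimensional space of complex symmetric matrices $P=\mathrm{diag}(P_1,\dots,P_k)$, with the bilinear trace form. Let $G:V\to\mathbb C^6$ be the grasp map, $G^*$ its adjoint, and $T=\ker G$ the space of internal forces. Then $T^\perp=\operatorname{im}G^*$.

*Problem 1:* Given a load $f\in\mathbb R^6$ and a real weighting matrix $C>0$ in $V$, minimize

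$$\Phi(P)=\mathrm{Tr}(CP)-\log\det P\quad\text{subject to}\quad GP=f,\ P>0.$$

We use two assumptions.

- **A1)** $k\ge3$, and no three contact points are collinear.
- **A2)** The grasp is force closure: $T$ contains a real positive definite matrix.

Under these assumptions Problem 1 has a unique solution $P^*(f)$ for every $f$.

For a twist $\nu\in\mathbb C^6$, let $u_i$ be the velocity of $p_i$. The block $Z_i$ of $Z=G^*\nu$ is an invertible linear function of $u_i$, and

$$q_i(\nu):=4\det Z_i=(m_i\cdot u_i)^2-u_i\cdot u_i,\qquad m_i=(1+\mu_i^{-2})^{1/2}n_i.\tag{1}$$

Assumption A1 gives two elementary facts.

- **F1)** The twists that fix one, two, or three given contact points form spaces of dimension 3, 1, or 0, respectively.
- **F2)** An internal force supported on two fingers is a tension along the line joining them. Those supported on three fingers are combinations of three tensions, and at each finger they fill the plane of the triangle.

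The optimality conditions are

$$GP=f,\qquad P^{-1}-C\in T^\perp.\tag{2}$$

Their complex solutions are the fibers of

$$\Lambda(P)=(GP,\ P^{-1}\bmod T^\perp),\qquad\det P\ne0,$$

whose second component is the map $h$ of [4]. The source and target have the same dimension, and $d\Lambda$ is invertible at every real $P>0$. We denote the degree of $\Lambda$ by $D$. Simple solutions persist under perturbation, so (2) never has more than $D$ of them. Throughout, *generic* means outside a proper algebraic subset.

Now fix $C>0$. Putting $P^{-1}=C-G^*\nu$ identifies the solutions of (2) with the critical points of

$$f\cdot\nu+\log\det(C-G^*\nu).\tag{3}$$

For generic $f$ they are simple. Their number $D_C$ is the degree of the algebraic function $P^*(f)$, and $D_C=D$ for generic $C$.

Moving $f$ around loops permutes the solutions. The resulting monodromy group $\mathcal G_C$ is the Galois group of $P^*(f)$ over $\mathbb C(f)$ [13]. It is transitive because the space of $\nu$ is irreducible. If $P^*(f)$ is expressible by radicals over $\mathbb C(f)$, then $\mathcal G_C$ is solvable. Such an expression may contain arbitrary constants, so all offline computation on the grasp is allowed. We write $\mathfrak S_d$ for the symmetric group on $d$ letters.

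## III. Counting Critical Points

Let $g$ be a nonzero polynomial on $\mathbb C^r$ and let $W=\{g\ne0\}$. By resolution of singularities, there is a smooth projective variety $X\to\mathbb P^r$, isomorphic over $W$, such that $E=X\setminus W$ has simple normal crossings. Call a hyperplane $H=\{\ell=c\}$ *transverse* if the pullback of its closure is smooth and meets every stratum of $E$ transversally. Generic hyperplanes are transverse by Bertini's theorem.

The next lemma adapts the method of [14], [15] to a function with a linear term. See [16] for a homogeneous counterpart. We write $\chi$ for the Euler characteristic.

*Lemma 1:*

a) If $H=\{\ell=c\}$ is transverse, then $\ell+\log g$ has $(-1)^r\chi(W\setminus H)$ critical points in $W$, counted with multiplicity.

b) There is a proper algebraic cone $K$ of linear forms such that $-d\log g:W\to(\mathbb C^r)^*$ is a finite map over the complement of $K$.

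*Proof:* Let $F$ be the pullback of the hyperplane at infinity. The form $\alpha_\ell=d\ell+dg/g$ is a section of the bundle $\Omega_X^1(\log E)\otimes\mathcal O(F)$. It has no zero on $E\setminus F$, where its residues are positive integers.

Near a point of $F$, write $\ell-c=\eta/\zeta$, where $\eta$ and $\zeta$ are local equations of $H$ and $F$. On $F$ the section equals

$$d\eta-\eta\,d\zeta/\zeta.\tag{4}$$

If $\eta\ne0$, this has a nonzero residue. If $\eta=0$, it is nonzero by transversality. Hence the zero set is a compact subvariety of the affine variety $W$, and is finite. Its total multiplicity is the top Chern number

$$\sum_jc_{r-j}(\Omega^1_X(\log E))\,H^j=c_r(\Omega_X^1(\log(E+H)))=(-1)^r\chi(W\setminus H).$$

The first equality comes from the residue sequence, and the second is the logarithmic Gauss–Bonnet formula. This proves a).

For b), let $K$ be the set of $\ell$ for which $\alpha_\ell$ has a zero on $F$. It is closed, and it is a proper subset by the argument above. It is a cone because $\alpha_\ell|_F$ is linear in $\ell$. Over its complement all zeros in the compact variety $X$ lie in $W$. The map is therefore proper with finite fibers. □

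## IV. Three-Fingered Hands

Let $k=3$. The affine space $GP=f$ has the tensions $a_{12},a_{13},a_{23}$ as coordinates. Let $Q_i$ be the surface $\det P_i=0$ in this space. For generic $f$, F1 shows that no block vanishes on it, so $Q_i$ is a cylinder over a nondegenerate conic. By Sard's theorem, the three cylinders meet transversally.

Suppose that $H=\{\mathrm{Tr}(CP)=c\}$ is transverse and is not parallel to a cylinder axis. Removing $H$ from the whole space, or from a cylinder, leaves a product with $\mathbb C\setminus\{0\}$, which has $\chi=0$. Lemma 1 and inclusion–exclusion give

$$D_C=e_{12}+e_{13}+e_{23}+\#(Q_1\cap Q_2\cap Q_3),\qquad e_{ij}=-\chi((Q_i\cap Q_j)\setminus H).\tag{5}$$

*Proposition 1:* Every grasp satisfying A1 has $D\ge5$.

*Proof:* First let $k=3$, with $C$ and $c$ generic. Then $e_{ij}$ is the degree of the nonempty smooth curve $Q_i\cap Q_j$ minus its Euler characteristic. The curve contains no line, since the cylinder axes differ. Each component has $\chi\le1$. Thus $e_{ij}\ge1$, with equality only if the curve is a parabola.

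Suppose that $e_{12}=1$. This plane curve projects isomorphically onto both conics, which are therefore parabolas. If the conics have degrees $d_1,d_2$ over the $a_{12}$-axis, the curve has degree $d_1d_2=d_1=d_2$ over it, so $d_1=1$. The only point at infinity of the first conic is then the $a_{13}$-direction. Likewise, $e_{13}=1$ would make it the $a_{12}$-direction. Hence at most one $e_{ij}$ equals 1, and $D\ge5$.

For $k>3$, set $C_j=wI$ for $j>3$ and let $w\to\infty$. The contribution of these fingers to the gradient of (3) tends to zero locally uniformly. The simple solutions for the first three fingers therefore persist. □

In the projective plane $\mathbb P(T)$, the equation $\det Y_i=0$ defines two lines through the point $Y_i=0$. We say that three fingers are in *general position* if the six lines are distinct and no three are concurrent.

*Theorem 1:* Let three fingers satisfy A1 and be in general position, and let $C>0$.

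a) If $\mathrm{Tr}(CY)\neq0$ at the fifteen intersection points of the six lines, then $D_C=32$. In particular, $D=32$.

b) If A2 holds, then for every $C>0$ some subgroup of $\mathcal G_C$ maps onto $\mathfrak S_8$. Hence $P^*(f)$ is not expressible by radicals.

*Proof:* a) The closures of the cylinders and the plane at infinity have normal crossings except at the three vertices $Y_i=0$. Resolve only over these points. By hypothesis, $H$ avoids them and is transverse for generic $c$.

Each curve $Q_i\cap Q_j$ is a smooth quartic of genus one with four points at infinity removed. It meets $H$ in four further points, so $e_{ij}=8$. The three cylinders have no common point at infinity and therefore meet in eight points. Now (5) gives 32.

b) We first compute the monodromy of the eight points $Q_1\cap Q_2\cap Q_3$. In suitable linear coordinates on each block,

$$\det P_i=b_ib_i'-s_i^2,$$

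where $s_i$ vanishes on $T$. Choosing $f$ amounts to choosing the $s_i$ and the constant terms of six affine functions $b_i,b_i'$ on $\mathbb C^3$. Any three of their linear parts are independent. Take the constants generic. At $s=0$, the eight points are labeled by the vertices of a cube, according to which factor vanishes for each $i$.

Keep $s_2=s_3=0$. The points lie in pairs on four disjoint lines, and on each line they solve the quadratic equation $b_1b_1'=s_1^2$. On the line $b_2=b_3=0$, the critical value of $b_1b_1'$ is a nonzero multiple of the square of a linear form in the constants of $b_1,b_1',b_2,b_3$. All four coefficients of this form are nonzero. The critical values on the four lines are therefore distinct and nonzero.

A loop in $s_1$ can thus transpose any one of these pairs alone. The same holds for $s_2$ and $s_3$. The twelve edge transpositions of the cube generate $\mathfrak S_8$.

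Near each of the eight points, use $y_i=\det P_i$ as coordinates and put $\sigma_i=\partial\mathrm{Tr}(CP)/\partial y_i$. We claim that no $\sigma_i$ vanishes at these points for generic $f$. Otherwise, say, $\sigma_3$ would vanish identically on the irreducible product of the three cones. Then $\mathrm{Tr}(CY)=0$ for the direction $Y\in T$ tangent to the first two cones. As the points of tangency vary, these directions are dense in $\mathbb P(T)$. So $\mathrm{Tr}(CY)$ would vanish on $T$, contradicting A2.

After rescaling $P$ by $w$, equations (2) for the load $wf$ become $y_i\sigma_i(y)=1/w$. For large $w$ they have one simple solution near each of the eight points, uniformly along any fixed loop of generic loads. Choose finitely many loops generating $\mathfrak S_8$, scale them by $w$, and perturb them to avoid the exceptional loads of (2). They generate the required subgroup. □

*Example 1:* The simulations in [4] use three contacts spaced $120^\circ$ apart on a great circle of a sphere, with $\mu_i=1/2$ and $C=I$. Put $\alpha=\arctan(1/2)$.

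The edges of the contact triangle make an angle of $30^\circ\ne\alpha$ with the normals, so no tension lies on a cone boundary. Three nonzero boundary forces in the contact plane act along three distinct tangents to one circle. These cannot be concurrent or all parallel, so the forces cannot balance. The fingers are thus in general position.

An internal force with $\mathrm{Tr}\,Y=0$ has normal and tangential components $\rho\cos(\phi+2\pi i/3)$ and $-\rho\sin(\phi+2\pi i/3)$. For $\rho\neq0$ it vanishes at no finger. It can lie on two cone boundaries only if $2\alpha$ is $60^\circ$ or $120^\circ$. Both parts of Theorem 1 apply: the degree is 32, and there is no formula in radicals.

*Remark 1:* Special loads may still have explicit solutions. In Example 1, a vertical load of size $3v$ through the center gives the normal forces $1+\sqrt{1+4v^2}$.

## V. The Degree for $k$ Fingers

The quadrics (1) describe the behavior of (3) at infinity. Although the cones are circular, they can be made transverse.

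*Lemma 2:* Assume A1, and let $m_1,\dots,m_k$ be generic. Let $L$ be either $\mathbb P^5$ or a plane $\{u_a=0\}$. Any set of the quadrics $q_i=0$ meets transversally in $L$ wherever the corresponding $u_i$ are all nonzero. Moreover, a nonzero twist fixing two contact points lies on no other finger's quadric.

*Proof:* See Appendix A. □

*Theorem 2:* Fix contact points satisfying A1. For all normals and friction coefficients outside a set of measure zero,

$$D=\frac{4}{45}\,k^2(k^2-1)(k^2-4).\tag{6}$$

For the remaining normals and friction coefficients, (6) is an upper bound.

*Proof:* Outside a set of measure zero, Lemma 2 holds and every triple of fingers is in general position. For the latter, note that a suitable normal and friction coefficient realize any two distinct real lines through the point $Y_i=0$.

Take $C$ generic. By Sard's theorem, $C+T^\perp$ is transverse to the strata of $V$ defined by the ranks of the blocks. By F1, no two blocks then vanish simultaneously. For a set $I$ of fingers, put

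$$X_I=\{\nu:\det(C-G^*\nu)_i=0\text{ for }i\in I\},\qquad\chi_I=\chi(X_I\setminus H),$$

where $H$ is a generic hyperplane. Lemma 1 applied to (3) gives

$$D=\sum_I(-1)^{|I|}\chi_I.\tag{7}$$

If $|I|\le2$, then $X_I$ is invariant under translation along a twist fixing these contacts, so $\chi_I=0$. If $|I|=3$, applying (7) and Theorem 1a) to these fingers alone gives $\chi_I=-32$.

Let $|I|\ge4$, and consider the homogenized quadrics in $\mathbb P^6$. By Lemma 2, no $u_i$ with $i\in I$ vanishes at a common point at infinity, and the intersection at infinity is transverse.

- If $|I|=4$, we obtain a surface whose singular points are those where a block vanishes. For each finger these are the eight intersection points of three quadrics in a three-dimensional space, and each is an ordinary node. A smooth intersection of four quadrics in $\mathbb P^6$ has $\chi=80$, so this surface has $\chi=80-32=48$. We remove two smooth hyperplane sections, each with $\chi=-32$, which share 16 points. Thus $\chi_I=48+64+16=128$.
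- If $|I|=5$, we obtain a smooth curve of degree 32 with $\chi=-96$. Removing two hyperplane sections gives $\chi_I=-160$.
- If $|I|=6$, there are 64 points, none at infinity. If $|I|>6$, there are none.

Consequently,

$$D=32\binom k3+128\binom k4+160\binom k5+64\binom k6,$$

which factors as (6). The upper bound follows because simple solutions persist when the normals and friction coefficients are perturbed. □

TABLE I
THE DEGREE GIVEN BY (6)

| Fingers | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Degree | 32 | 256 | 1120 | 3584 | 9408 |

## VI. The Galois Group

In this section the normals and friction coefficients are arbitrary. As in [13], we obtain transpositions from collisions of solutions. We then use the unloaded grasp to show that these transpositions connect all solutions.

### A. Collisions of Solutions

A nonzero vector $Y$ is in the kernel of $d\Lambda$ at $P$ exactly when

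$$Y=PZP,\qquad Y\in T,\quad 0\ne Z\in T^\perp.\tag{8}$$

We call $(Y,Z)$ a *kernel pair*. The set $R$ of invertible $P$ admitting one is the hypersurface $\det\Gamma(P)=0$, where $\Gamma(P)\nu=G(P(G^*\nu)P)$. This symmetric $6\times6$ matrix is the one inverted in the affine-scaling vector field of [4].

Identify the target of $\Lambda$ with $V/T\times V/T^\perp$. A covector $(Z,Y)\in T^\perp\times T$ pulls back to

$$\mathrm{Tr}\big((Z-P^{-1}YP^{-1})\,dP\big).\tag{9}$$

Kernel pairs are therefore also the covectors annihilating the image of $d\Lambda$.

*Lemma 3:* Assume A1. The kernel pairs at generic points of any irreducible component of $R$ are dense in $T\times T^\perp$.

*Proof:* See Appendix B. □

*Lemma 4:* Assume A1, and let $(Y,Z)\in T\times T^\perp$ be generic. Each block $Y_iZ_i$ has two distinct nonzero eigenvalues. For any square roots $\lambda_1,\dots,\lambda_{2k}$ of the eigenvalues of $YZ$, and any nonempty index set $J$,

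$$\sum_{a\in J}\lambda_a\ne0,\qquad\sum_{a\in J}\lambda_a^3\ne0.$$

*Proof:* By F2, a generic $Y$ has invertible blocks. For such $Y$, the discriminant of $Y_iZ_i$ is a quadratic form of rank two in $\nu$. It is nonzero and is not a square, so some loop interchanges the two eigenvalues of block $i$. The forms $\det Z_i$ have rank three and different kernels, so they define distinct irreducible hypersurfaces.

It follows that, at a generic point of $\det Z_i=0$, every block has distinct eigenvalues. Exactly one eigenvalue of $YZ$ vanishes there, and it has a simple zero.

Suppose that one of the sums vanishes identically on some branch. Choose $a\in J$, belonging to block $i$. Continue the identity to a neighborhood of a generic point of $\det Z_i=0$. By first interchanging the eigenvalues if necessary, we may arrange that $\lambda_a^2$ is the vanishing one. A small loop changes the sign of $\lambda_a$ and of no other root. Subtracting the two identities gives $\lambda_a\equiv0$, a contradiction. □

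*Proposition 2:* Assume A1. Outside a subset of codimension at least two in the target of $\Lambda$, each fiber has at most one multiple point, and its multiplicity is two.

*Proof:* Let $b$ be a generic point of a hypersurface component $B$ of the closure of $\Lambda(R)$. Each point of $R$ above $b$ is a generic point of a component dominating $B$. At such a point the image of $d\Lambda$ is the tangent space of $B$. By (9), all these points have the same kernel pair $(Y,Z)$, unique up to scale. By Lemma 3, this pair satisfies Lemma 4.

If $P$ and $P'$ are two such points, then

$$(PZ)^2=YZ=(P'Z)^2.$$

Hence $P'Z$ is obtained from $PZ$ by changing the signs of a set $J$ of its eigenvalues $\lambda_a$. Since $P-P'\in T$,

$$0=\mathrm{Tr}((P-P')Z)=2\sum_{a\in J}\lambda_a.$$

Thus $J$ is empty and $P=P'$.

On $GP=f$, the Hessian of $\Phi$ at $P$ has the one-dimensional kernel spanned by $Y$. The third derivative along $Y$ is

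$$-2\,\mathrm{Tr}\big((P^{-1}Y)^3\big)=-2\sum_a\lambda_a^3\ne0.$$

The critical point therefore has multiplicity two. □

### B. Nonexistence of a Closed Form

*Theorem 3:* For every grasp satisfying A1 and A2, and every $C>0$ outside a proper algebraic subset,

$$\mathcal G_C=\mathfrak S_D,\qquad D\ge5.$$

*Proof:* Choose $C$ such that $D_C=D$ and the exceptional set of Proposition 2 meets the load space in codimension at least two. Apply Lemma 1b) to (3), and put $M=\mathbb C^6\setminus K$. Over $M$, the solutions form a finite cover, branched along a set $B_C$.

Let $\mathcal N$ be the normal subgroup of $\mathcal G_C$ generated by small loops around generic points of $B_C$. By Proposition 2, it is generated by transpositions. These loops normally generate the kernel of $\pi_1(M\setminus B_C)\to\pi_1(M)$. Hence the action of a loop on the set of $\mathcal N$-orbits depends only on its class in $\pi_1(M)$.

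By force closure, Problem 1 has a solution at $f=0$, and this solution is simple. Thus $P^*(f)$ is single valued and holomorphic on a complex ball about the origin. Take the base point in this ball. Since $K$ is a cone, every loop in $M$ is homotopic in $M$ to a loop inside the ball, which may be chosen to avoid $B_C$. Such a loop fixes $P^*$.

The $\mathcal N$-orbit of $P^*$ is therefore invariant under the transitive group $\mathcal G_C$, so $\mathcal N$ is transitive. A transitive group generated by transpositions is the full symmetric group. Finally, $D\ge5$ by Proposition 1. □

*Corollary 1:* Assume A1 and A2, and let $C>0$ be generic. Every component $x_{i,j}$ of the optimal force that is not determined by force balance alone has degree $D$ over $\mathbb C(f)$. It cannot be obtained from $f$ by finitely many arithmetic operations, radicals, and solutions of polynomial equations of degree less than $D$.

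*Proof:* The linear form $x_{i,j}$ is nonzero on $T$. By Lemma 3, it is nonzero on the kernel vector $Y$ at a generic collision. The difference of the colliding solutions is asymptotically parallel to $Y$, so $x_{i,j}$ separates them. Since $\mathfrak S_D$ is doubly transitive, $x_{i,j}$ separates all $D$ solutions.

The listed operations produce Galois groups whose composition factors are cyclic or are subquotients of $\mathfrak S_{D-1}$. The simple alternating group on $D$ letters is not a subquotient of any such group. □

*Remark 2:* An algebraic function of one variable is representable by quadratures only if it is representable by radicals [17]. Restriction to a generic line of loads preserves the monodromy. Under the hypotheses of Theorem 1b) or Theorem 3, allowing exponentials, logarithms, trigonometric functions, and indefinite integrals therefore still yields no formula.

## VII. Conclusion

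For force-closure grasps with at least three frictional point contacts, no three collinear, the max-det optimum has no closed form in the load for almost all weights. Its Galois group is then fully symmetric, and its degree is given by (6) for almost all normals and friction coefficients. These statements concern exact formulas and place no limit on the speed of numerical approximation.

We have not treated soft-finger contacts, nor described the exceptional weights in Theorem 3. It would also be useful to find the exact degree for special families, such as four or more fingers on a sphere with a common friction coefficient, for which Theorem 2 gives only an upper bound.

## Appendix A: Proof of Lemma 2

The last assertion follows from F1 and (1), since the velocity of any third contact is nonzero.

At a common zero of the chosen quadrics, split their indices into $I'$, where $u_i\cdot u_i\ne0$, and $I''$, where $u_i\cdot u_i=0$. It suffices to treat each splitting separately. For $i\in I''$ we have $m_i\cdot u_i=0$ and $dq_i=-d(u_i\cdot u_i)$. Let

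$$N=\{\nu\in L:\ u_i\ne0,\ u_i\cdot u_i=0\text{ for }i\in I''\},$$

and let $N_0\subset N$ be the set where the differentials $d(u_i\cdot u_i)$, $i\in I''$, are dependent on $L$. Neither set depends on the $m_i$.

We claim that $N_0$ is empty or has dimension less than $|I''|$. A dependence is a nonzero internal force with components proportional to $u_i$ for $i\in I''$, and with an arbitrary component at $a$ when $L=\{u_a=0\}$. It cannot be supported on two fingers, because a nonzero vector $u$ along a real line has $u\cdot u\ne0$. This leaves three cases.

1. If $L=\mathbb P^5$ and $|I''|=3$, each $u_i$ lies on one of the two lines $u\cdot u=0$ in the contact plane. The three velocities determine the twist, so $\dim N_0\le2$.
2. If $L=\mathbb P^5$ and $|I''|\ge4$, then $N$ lies on two distinct irreducible quadrics, so $\dim N\le3$.
3. If $L$ is a plane and $|I''|\ge2$, then $\dim N\le1$.

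This proves the claim. The linear systems $m_i\cdot u_i=0$, $i\in I''$, have no base points on $N$, so their generic members have no common point on $N_0$.

For $i\in I'$, the equation $q_i=0$ implies $\partial q_i/\partial m_i\ne0$. By Sard's theorem, these quadrics meet transversally on the manifold $N\setminus N_0$ for generic $m_i$. Together with the independence of the differentials indexed by $I''$, this proves the lemma. □

## Appendix B: Proof of Lemma 3

Let $R'$ be a component of $R$. Choose a kernel pair rationally on a dense open subset of $R'$. Together with its scalar multiples, it gives an irreducible family $\Sigma$ of triples $(P,Y,Z)$ of dimension $3k=\dim(T\times T^\perp)$. We show that the projection of $\Sigma$ to $T\times T^\perp$ is generically finite.

Fix a finger $j$. Either $R'$ dominates the space of the other blocks, or it is a cylinder on which $P_j$ is unrestricted. Recall that the adjugate is linear on $2\times2$ matrices.

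*Case 1: $R'$ dominates.* Prescribe $Z_j$ and consider the square linear system

$$Y\in T,\qquad Z\in T^\perp,\qquad Y_i=P_iZ_iP_i\quad(i\ne j).$$

We claim that, for generic $P_i$, it is nonsingular, and that the resulting linear map $Y_j=AZ_j$ has two properties:

i) $\det(AZ_j)$ is not a constant multiple of $\det Z_j$;

ii) $\mathrm{adj}\circ A$ has no eigenspace of dimension two or more.

These conditions are Zariski open, so one example suffices. Choose two other fingers $a,b$. Put $P_a=I$ and $P_b=\sqrt t\,I$ with $t>0$, and set the remaining $P_i$, $i\neq j$, to zero. From $\mathrm{Tr}(YZ)=0$, real solutions satisfy

$$-\mathrm{Tr}(Y_jZ_j)=\|Z_a\|_F^2+t\|Z_b\|_F^2.\tag{10}$$

By F1, the system is nonsingular. Its solution minimizes the right side of (10) among twists with the given $Z_j$. Thus $A$ is self-adjoint of rank two, with kernel and image independent of $t$. The form $\det(AZ_j)$ is nonzero and has rank at most two, which gives i).

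If ii) failed for every $t$, then $\mathrm{adj}\circ A$ would always be a multiple of one fixed projector of rank two. But as $t\to0$, the form (10) tends to the minimum of $\|Z_a\|_F^2$ for the given $Z_j$, which has rank one by F1. This proves the claim.

Every kernel pair over such $P_i$ has $Z_j\ne0$. If $Y_jZ_j$ is singular, (8) gives $\det Z_j=\det(AZ_j)=0$. If it is a nonzero scalar matrix, then $Z_j$ is an eigenvector of $\mathrm{adj}\circ A$. By i) and ii), only finitely many directions $Z_j$ are of these kinds.

For each such direction, $P_jZ_jP_j=AZ_j$ defines at most a curve. Indeed, if $Z_j=zz^T$, it fixes $P_jz$ up to sign. In the scalar case, apart from two points, it requires $\mathrm{Tr}(P_jZ_j)=0$ and fixes $\det P_j$.

The generic fiber of $R'$ over the other blocks is a surface. Hence $Y_jZ_j$ is generically invertible and nonscalar on $\Sigma$. Such a matrix has finitely many square roots, so $(Y_j,Z_j)$ determines $P_j$ up to finitely many choices.

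*Case 2: $R'$ is a cylinder.* Differentiate $\Gamma(P)\nu=0$ with respect to $P_j$, where $Z=G^*\nu$, and pair the result with $\nu$. This gives $Z_jP_jZ_j=0$. If $Z_j\not\equiv0$, then generically $Z_j=zz^T$ with $z^TP_jz=0$, and direct calculation gives

$$Y_j=-(\det P_j)\,\mathrm{adj}\,Z_j.$$

Take two generic values $P_j,P_j'$ with the other blocks fixed, and their kernel pairs. The other blocks cancel in the identity

$$0=\mathrm{Tr}(YZ')-\mathrm{Tr}(Y'Z)=(\det P_j'-\det P_j)\det[z\ \ z']^2.$$

Both factors on the right are nonzero, since two generic binary quadratic forms have different determinants and no common zero. This contradiction shows that $Y_j=Z_j=0$ on $\Sigma$.

Finally, let $s$ fingers fall under Case 2. Then $s\le2$ by F1. The generic fibers of $\Sigma\to T\times T^\perp$ have dimension at most $3s$. By F1 and F2, the image has codimension at least $3+2$ if $s=1$, and at least $5+2$ if $s=2$. Either would give $\dim\Sigma<3k$. Hence $s=0$, and the projection is generically finite and therefore dominant. □

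## References

[1] M. Buss, H. Hashimoto, and J. B. Moore, "Dextrous hand grasping force optimization," *IEEE Trans. Robot. Automat.*, vol. 12, 1996.

[2] L. Han, J. C. Trinkle, and Z. X. Li, "Grasp analysis as linear matrix inequality problems," *IEEE Trans. Robot. Automat.*, vol. 16, 2000.

[3] U. Helmke, K. Hüper, and J. B. Moore, "Quadratically convergent algorithms for optimal dextrous hand grasping," *IEEE Trans. Robot. Automat.*, vol. 18, 2002.

[4] G. Liu, J. Xu, and Z. Li, "On geometric algorithms for real-time grasping force optimization," *IEEE Trans. Control Syst. Technol.*, vol. 12, 2004.

[5] S. Boyd and B. Wegbreit, "Fast computation of optimal contact forces," *IEEE Trans. Robot.*, vol. 23, 2007.

[6] L. Faybusovich, "On a matrix generalization of affine-scaling vector fields," *SIAM J. Matrix Anal. Appl.*, vol. 16, 1995.

[7] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

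[8] J. Nie, K. Ranestad, and B. Sturmfels, "The algebraic degree of semidefinite programming," *Math. Program.*, vol. 122, 2010.

[9] J. Nie and K. Ranestad, "Algebraic degree of polynomial optimization," *SIAM J. Optim.*, vol. 20, 2009.

[10] B. Sturmfels and C. Uhler, "Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry," *Ann. Inst. Statist. Math.*, vol. 62, 2010.

[11] L. Manivel, M. Michałek, L. Monin, T. Seynnaeve, and M. Vodička, "Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming," *J. Eur. Math. Soc.*, vol. 26, 2024.

[12] S. Hoşten, I. Shankar, and A. Torres, "The degree of the central curve in semidefinite, linear, and quadratic programming," *Le Matematiche*, vol. 76, 2021.

[13] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.

[14] F. Catanese, S. Hoşten, A. Khetan, and B. Sturmfels, "The maximum likelihood degree," *Amer. J. Math.*, vol. 128, 2006.

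[15] J. Huh, "The maximum likelihood degree of a very affine variety," *Compos. Math.*, vol. 149, 2013.

[16] S. Di Rocco, L. Gustafsson, and L. Schaffler, "Gaussian likelihood geometry of projective varieties," *SIAM J. Appl. Algebra Geom.*, vol. 8, 2024.

[17] A. Khovanskii, *Topological Galois Theory*. Berlin, Germany: Springer, 2014.
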